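# Sparse Recovery by m²OLS from Correlated Measurement Matrices, and the Number of Columns It Must Preselect

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each iteration, the modified multiple orthogonal least squares (m²OLS) algorithm preselects $N$ columns of an $m\times n$ matrix and keeps $L$ of them. Its known guarantee for $K$-sparse signals asks for a restricted isometry constant of order $\sqrt{L/K}$. That condition gets stricter as $N$ grows, and it fails for the correlated matrices that motivate the algorithm. This paper gives a recovery condition, with and without noise, that tolerates arbitrarily strong low-rank correlation and gets weaker as $N$ grows. In particular, for large $L$, recovery in $K$ iterations survives an arbitrarily strong component common to all columns. We then determine how large $N$ must be on the hybrid random matrices used to test m²OLS. In a wide range of parameters, the threshold for recovering all $K$-sparse signals in $k$ iterations is $N=n\,(K^2/(mLk))^{1/4}$, up to a factor $O((\log n)^{1/4})$ in either direction.

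**Index Terms.** Compressive sensing, m²OLS, preselection, correlated dictionaries, restricted isometry property.

## I. Introduction

Greedy methods recover a $K$-sparse vector $x\in\mathbb R^n$ from $y=\Phi x\in\mathbb R^m$ by growing an estimate of its support. Orthogonal matching pursuit (OMP) [2] adds the column best correlated with the residual. Orthogonal least squares (OLS) [3] adds the column that shrinks the residual most. The variants gOMP [4] and mOLS [5] add $L$ columns at a time.

Mukhopadhyay, Satpathi and Chakraborty [1] combined the two rules in m²OLS, which shortlists $N$ columns by correlation and applies the mOLS rule to the shortlist. The cases $N=L$ and $N=n$ are gOMP and mOLS. Their main theorem gives recovery in $K$ iterations if the restricted isometry constant (RIC) satisfies
$$\delta_{LK+N-L+1}<\frac{\sqrt L}{\sqrt{K+L}+\sqrt L}.\tag{1}$$

Sharper conditions of this type are known for gOMP [6], OLS [7] and mOLS [8]. Zhang [9] showed that a constant RIC suffices for OMP with $O(K)$ iterations, and Cohen *et al.* [10] treated weak selection rules. Similar results hold for gOMP, by Xu [11] and Wang *et al.* [12], and for mOLS, by Kim *et al.* [13]. For example, gOMP needs at most $\max\{K,\lfloor 8K/L\rfloor\}$ iterations if $\delta_{7K}\le1/8$ [12].

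All these results require nearly orthogonal columns. The advantage of the OLS rule, however, appears on correlated columns, as Soussen *et al.* [14] observed on their hybrid dictionaries. The experiments in [1] use the same dictionaries, on which even $\delta_3$ exceeds one. Mukhopadhyay *et al.* [15] analyzed the later iterations of OLS on such matrices, given that the earlier ones succeed. Other works remove the correlation beforehand, by preconditioning [16] or by rescaling [17]. None of these shows what m²OLS gains from a larger $N$, and (1) suggests that it only loses.

This paper extends the theorem of [1] to correlated matrices and identifies the role of $N$. Theorem 4.1 imposes upper bounds on the columns only after a few of them have been projected out, and its condition relaxes as $N$ increases. Theorem 4.3 keeps the count of exactly $K$ iterations on matrices whose coherence may be arbitrarily close to one. Corollary 4.1 shows that (1) itself is improved for all $K$, $L$ and $N$. Finally, Theorems 5.1 and 5.2 give nearly matching sufficient and necessary values of $N$ on hybrid dictionaries.

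## II. Preliminaries

The matrix $\Phi\in\mathbb R^{m\times n}$, $m<n$, has unit-norm columns $\phi_j$. The support of $x$ is $T$, with $|T|\le K$, and $1\le L\le N\le n$. A subscript $S$ restricts a vector or the columns of a matrix to $S$, and a superscript $t$ denotes transposition. The projector onto the orthogonal complement of the span of $\Phi_S$ is $P_S^\perp$. Unmarked norms are Euclidean. The increasing rearrangement of numbers $d_1,\dots,d_n$ is $d_{(1)}\le\dots\le d_{(n)}$.

The RIC $\delta_s(B)$ of a matrix $B$ is the least $\delta$ for which the restricted isometry property (RIP)
$$(1-\delta)\|v\|^2\le\|Bv\|^2\le(1+\delta)\|v\|^2$$
holds for all $s$-sparse $v$. We write $\delta_s=\delta_s(\Phi)$.

## III. The m²OLS Algorithm

Starting from $T^0=\emptyset$ and $r^0=y$, iteration $k+1$ has three steps [1].

1. *Preselect* the set $S^{k+1}$ of the $N$ indices with largest $|\langle\phi_j,r^k\rangle|$.
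2. *Identify* the set $h^{k+1}$ of the $L$ indices in $S^{k+1}$ with largest score $|\langle\phi_j,r^k\rangle|/\|P^\perp_{T^k}\phi_j\|$, where $0/0=0$.
3. *Update* $T^{k+1}=T^k\cup h^{k+1}$ and $r^{k+1}=P^\perp_{T^{k+1}}y$.

Ties are broken arbitrarily, except that indices outside $T^k$ are preferred. Thus $|T^k|=Lk$. After a prescribed number of iterations, the algorithm keeps the $K$ largest least squares coefficients and refits. In the noiseless case, the output is $x$ if $T\subseteq T^k$ and any $\max\{Lk,K\}$ columns are linearly independent.

We put $M_k=T\setminus T^k$ and $E_k=\|r^k\|^2$. An iteration is *empty* if it identifies no index of $T$.

### A. Lemmas (Existing)

**Lemma 3.1** ([18, Ch. 6]). If $w$ is supported in $I$, then $\|(B^tBw-w)_I\|\le\delta_{|I|}(B)\|w\|$.

**Lemma 3.2** ([7]). If $j\notin S$ and $\delta_{|S|+1}<1$, then $\|P_S^\perp\phi_j\|^2\ge1-\delta_{|S|+1}^2$.

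**Lemma 3.3** ([18, Ch. 9]). There is an absolute constant $C$ such that an $m\times n$ matrix $B$ with independent $\mathcal N(0,1/m)$ entries has $\delta_s(B)\le C\sqrt{s\log n/m}$ with probability at least $1-2/n$, whenever this bound is below one.

We also use Chernoff's bounds for a binomial variable $X$ with mean $\mu$, namely $\Pr(X\le\mu/2)\le e^{-\mu/8}$ and $\Pr(X\ge2\mu)\le e^{-\mu/3}$.

## IV. Signal Recovery from Correlated Matrices

Let $D=\operatorname{diag}(d_1,\dots,d_n)$ have positive entries, and let $A=\Phi D$ have columns $a_j$. The scaling $D$ belongs to the analysis only, and the algorithm does not know it.

**Definition 4.1.** The matrix $\Phi$ has the *conditional RIP of type $(q,R)$*, with scaling $D$ and constant $\chi=\lambda\nu^2/\alpha$, if the positive numbers $\alpha,\nu,\lambda$ satisfy the following for all disjoint sets $S,J$ with $q\le|S|\le R-L$ and $|J|=L$.

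- (C1) $\|Av\|^2\ge\alpha\|v\|^2$ for every $R$-sparse $v$.
- (C2) $\|P_S^\perp a_j\|\le\nu$ for every $j\notin S$.
- (C3) The matrix with columns $P_S^\perp a_j/\|P_S^\perp a_j\|$, $j\in J$, has squared spectral norm at most $\lambda$.

By (C1), $\|P_S^\perp a_j\|^2\ge\alpha$, so $\chi\ge1$. The preselection size enters through
$$\rho=d_{(N-L+1)}/d_{(n)}\quad(N<n),\qquad\rho=1\quad(N=n),$$
which is nondecreasing in $N$. The first lemma describes the joint effect of the two selection stages.

**Lemma 4.1.** Assume the conditional RIP and $q\le Lk\le R-L$. Put $\theta_j=\langle a_j,r^k\rangle$ and $g=E_k-E_{k+1}$, and let $i\notin T^{k+1}$. Then every index in $h^{k+1}$ has score at least $\rho|\theta_i|/\nu$, and
$$\|\theta_{h^{k+1}}\|^2\le\lambda\nu^2g,\qquad L\rho^2\theta_i^2\le\lambda\nu^2g.\tag{2}$$
If $i\in S^{k+1}$, then $\rho$ may be replaced by $1$.

*Proof.* The score of $j\notin T^k$ is $|\theta_j|/\|P^\perp_{T^k}a_j\|\ge|\theta_j|/\nu$. If $i\in S^{k+1}$, every identified index scores at least as much as $i$.

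If $i\notin S^{k+1}$, all $N$ preselected indices lie outside $T^k$ and satisfy $|\theta_j|/d_j\ge|\theta_i|/d_i$. At least $L$ of them have $d_j\ge d_{(N-L+1)}\ge\rho d_i$. These score at least $\rho|\theta_i|/\nu$, and hence so do the $L$ best.

Finally, $g$ is the squared norm of the projection of $r^k$ onto the span of $P^\perp_{T^k}A_{h^{k+1}}$. By (C3), the squared scores on $h^{k+1}$ sum to at most $\lambda g$. This gives (2). ∎

The next lemma shows that a low-rank component is harmless, whatever its strength, if any $q$ columns represent it well.

**Lemma 4.2.** Assume (C1), and let $F$ be a matrix with columns $F_1,\dots,F_n$. Suppose that $\|Av\|^2\le\beta\|v\|^2$ for all $R$-sparse $v$ with $Fv=0$. Suppose also that whenever $|S|=q$, each $F_j$ equals $Fw$ for some $w$ supported in $S$ with $\|w\|^2\le\zeta$. Then (C2) and (C3) hold with
$$\nu^2=\beta(1+\zeta),\qquad\lambda=\beta(1+L\zeta)/\alpha.$$

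*Proof.* Let $v$ be supported in a set $I$ disjoint from $S$, with $|I|\le L$. There is $w$ supported in $S$ with $Fw=Fv$ and $\|w\|^2\le\zeta\|v\|_1^2$. Hence
$$\|P_S^\perp Av\|^2\le\|A(v-w)\|^2\le\beta(1+|I|\zeta)\|v\|^2.$$
Take $|I|=1$ and $|I|=L$, and use $\|P_S^\perp a_j\|^2\ge\alpha$. ∎

The general recovery guarantees are the following two theorems.

**Theorem 4.1.** Let $k_0\ge0$ and $k_1\ge K$ be integers. Suppose that $\Phi$ has the conditional RIP of type $(Lk_0,\,L(k_0+k_1)+1)$ with
$$\chi+\sqrt\chi<\rho\sqrt{Lk_1/K}.\tag{3}$$
Then m²OLS recovers every $K$-sparse $x$ from $y=\Phi x$ within $k_0+k_1$ iterations. In particular, with $k_1=K$ the condition is $\chi+\sqrt\chi<\rho\sqrt L$.

**Theorem 4.2.** Under the same hypotheses, let $\omega>\sqrt\chi$ solve $\omega^2+\omega=\rho\sqrt{Lk_1/K}$. If $y=\Phi x+e$ and
$$\|e\|\le\frac{\sqrt\alpha}{2}\Big(1-\frac{\sqrt\chi}{\omega}\Big)\min_{i\in T}\frac{|x_i|}{d_i},\tag{4}$$
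then $T\subseteq T^{k_0+k_1}$.

*Proof.* Both theorems are proved in Appendix A. ∎

Two consequences keep the count of exactly $K$ iterations.

**Corollary 4.1.** For every $N\ge L$, m²OLS recovers every $K$-sparse vector within $K$ iterations if
$$\delta_{LK+1}<\max\Big\{\frac{2\sqrt L}{\sqrt K+\sqrt{K+4L}},\ 1-\frac{2}{\sqrt{1+4\sqrt L}-1}\Big\}.\tag{5}$$

**Theorem 4.3.** Let $L\ge100$ and $\delta=1/50$. Suppose that for some $\sigma\in(0,1]$ and all $(LK+L+1)$-sparse $v$,
$$\|\Phi v\|^2\ge\sigma(1-\delta)\|v\|^2,\qquad\text{and}\qquad\|\Phi v\|^2\le\sigma(1+\delta)\|v\|^2\ \text{ if }\textstyle\sum_jv_j=0.\tag{6}$$
Then, for every $N\ge L$, m²OLS recovers every $K$-sparse vector within $K$ iterations.

*Proof.* Both statements are proved in Appendix B. ∎

Condition (5) is strictly weaker than (1). Its order does not involve $N$, and its first term is at least $\sqrt L/(\sqrt K+\sqrt L)$. Its second term is independent of $K$, is positive for $L\ge5$, and exceeds $0.2$ for $L\ge8$. We include (5) for comparison with [1] and do not claim that it is optimal.

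The main gain lies outside the range of the ordinary RIC. For instance, let $\tilde\Phi$ have unit columns and $\delta_{LK+L+1}(\tilde\Phi)\le1/50$, and put $\phi_j=(\sqrt{1-\sigma},\sqrt\sigma\,\tilde\phi_j)$. Then (6) holds for every $\sigma$, while $\delta_s(\Phi)\to s-1$ as $\sigma\to0$ for $s\ge2$. None of the RIC conditions in [1] and [4]–[13] applies to such a matrix.

To compare the noise bounds, put $snr=\|\Phi x\|^2/\|e\|^2$ and $\kappa=\sqrt K\min_{i\in T}|x_i|/\|x\|$. If $\delta_{LK+1}$ stays a fixed distance below the second term of (5), then (4) holds once $\sqrt{snr}$ is a constant multiple of $\sqrt K/\kappa$. The noisy theorem of [1] needs at least $K/(\kappa\sqrt L)$.

The proof in [1] shows that no iteration is empty. We allow empty iterations and use a potential that falls by a fixed amount in every iteration after the first $k_0$. Several ingredients come from earlier work. The bound on the residual by an $\ell_1$ norm times the largest correlation is classical [19]. Lemma 4.1 exhibits m²OLS as a weak greedy rule in the sense used in [10]. The idea that projecting out a few columns decorrelates the rest underlies [14] and [15]. Kelner *et al.* [17] use a diagonal scaling together with an upper bound modulo low rank, for the Lasso.

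## V. The Preselection Size on Hybrid Dictionaries

The hybrid dictionary of [14] and [1] is obtained by normalizing the columns of the matrix
$$A_{ij}=G_{ij}+t_j,\qquad G_{ij}\sim\mathcal N(0,1/m),\quad t_j\sim\mathcal U[0,\tau],$$
where all variables are independent. We allow any $\tau\ge1$, so that typical pairs of columns have inner product $1-O(1/m)$. For a budget of $k$ iterations, define
$$N_*=n\Big(\frac{K^2}{mLk}\Big)^{1/4}.$$
The next two theorems hold for a sufficiently large absolute constant $C$, which does not depend on $\tau$.

**Theorem 5.1.** Suppose that $k\ge C\max\{K,(n/L)^{2/3}\}$, $m\ge CLk\log n$, and
$$N\ge C\max\{N_*(\log n)^{1/4},\,Lk\}.$$
Then, with probability at least $1-C/n$, m²OLS recovers all $K$-sparse vectors within $k$ iterations.

**Theorem 5.2.** Suppose that $k\ge K$, $CLk\log n\le m\le K^2k/L$, and
$$\max\{N,\,Lk\log n\}\le C^{-1}N_*(\log n)^{-1/4}.$$
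Then, with probability at least $1-C/n$, there is a nonnegative vector with $K$ nonzero entries such that no index of its support is preselected in the first $k$ iterations.

*Proof.* See Appendices C and D. ∎

As an example, fix $L$, let $n^{2/3}\le K\le n/\log^2n$, and take $k=\lceil CK\rceil$. For large $n$, the side conditions of both theorems hold for every $m$ from a large multiple of $K\log n$ up to $n$. The fraction of columns that must be preselected is then $(K/m)^{1/4}$, up to the logarithmic factor. Throughout this range, gOMP finds no true index of some signal in $k$ iterations, whereas m²OLS with $N$ above the threshold recovers every signal. When $m\gg K\log n$, a vanishing fraction of the columns suffices.

Theorem 5.2 also shows that the dependence on $\rho$ in (3) is nearly the right one. Appendix C proves that these matrices have $\chi\le36$ and $\rho\ge N/(16n)$. For $m$ of order $Lk\log n$, recovery still fails at $N/n$ of order $\sqrt{K/(Lk\log n)}$. This is within a factor $O(\sqrt{\log n})$ of what (3) requires.

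## VI. Conclusion

The recovery guarantee for m²OLS extends to strongly correlated matrices, under a condition that relaxes as more columns are preselected. On hybrid dictionaries, the required preselection size follows a fourth-root law. A gap of order $\sqrt{\log n}$ remains between Theorems 5.1 and 5.2. We have not determined whether the term $(n/L)^{2/3}$ in Theorem 5.1 is necessary, and we have not optimized the absolute constants.

## Appendix A. Proofs of Theorems 4.1 and 4.2

### 1) A potential function

Fix positive numbers $\xi_i$, $i\in T$, and $Q_0>0$. For $M\subseteq T$ and $E\ge0$, put
$$Q=\frac{\|\xi_M\|_1^2}{E+\|\xi_M\|^2},\qquad W=|M|-(Q-Q_0)_+,$$
with $Q=0$ if $M=\emptyset$. Minimizing a quadratic gives
$$|M|-Q=\min_v\Big\{Ev^2+\sum_{i\in M}(1-v\xi_i)^2\Big\}.\tag{7}$$

**Lemma A.1.** Let $\omega>1$, $0<\mu\le1$, $\Lambda>0$ and $a=2\omega\sqrt{\mu/\Lambda}\le1$. Assume that
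$$Q_0+\mu\le\Lambda\Big(\frac1{\omega^2}+\frac1{\omega^2-1}\Big),\tag{8}$$
$$(1-a\gamma)(Q_0/\mu-1)\ge\omega^2\gamma^2+2\omega\gamma\varepsilon\quad\text{for all }\gamma,\varepsilon\ge0\text{ with }\gamma^2+\varepsilon^2\le1.\tag{9}$$
Let $M'\subseteq M\ne\emptyset$, $I=M\setminus M'$, $E'\ge0$ and $g=E-E'\ge0$ satisfy

- (a) $E\ge\|\xi_M\|^2$;
- (b) $E\le\omega\sqrt g\,\big(\|\xi_I\|+\|\xi_{M'}\|_1/\sqrt\Lambda\big)$;
- (c) $E'\ge\|\xi_M\|^2+g/(\omega^2-1)$ if $I=\emptyset$.

Then the potential of $(M',E')$ satisfies $W'\le W-\mu$.

*Proof.* **Case $Q\le Q_0$.** Here $W=|M|$, so the claim is clear if $I\ne\emptyset$. Let $I=\emptyset$ and $\vartheta=2+1/(\omega^2-1)$. By (b), $g>0$ and $\|\xi_M\|_1^2\ge\Lambda E^2/(\omega^2g)$. By (c), $E'+\|\xi_M\|^2\le2E-\vartheta g$. Since $g(2E-\vartheta g)\le E^2/\vartheta$, we get $Q'\ge\Lambda\vartheta/\omega^2$, which is the right side of (8). Hence $W'\le|M|-\mu$.

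**Case $Q>Q_0$.** Here $W=|M|-Q+Q_0$. Suppose that $W'>W-\mu$. As $W'=\min\{|M'|,\,|M'|-Q'+Q_0\}$, this means
$$Q>Q_0-\mu+|I|,\qquad(|M|-Q)-(|M'|-Q')<\mu.\tag{10}$$
Let $v=\|\xi_M\|_1/(E+\|\xi_M\|^2)$ be the minimizer in (7). Define $\gamma,\varepsilon\ge0$ by
$$gv^2=\mu\gamma^2,\qquad\|\mathbf 1-v\xi_I\|^2=\mu\varepsilon^2.$$
Using the same $v$ in (7) for $(M',E')$, the second part of (10) gives $\gamma^2+\varepsilon^2<1$.

By (a), $Q=v\|\xi_M\|_1=v^2(E+\|\xi_M\|^2)\le2v^2E$. Put $p=\|v\xi_I\|$ and $p_1=\|v\xi_I\|_1$. Multiplying (b) by $2v^2$ yields
$$(1-a\gamma)Q+a\gamma p_1\le2\omega\gamma\sqrt\mu\,p.\tag{11}$$
Let $p_0=(p-\sqrt\mu\,\varepsilon)_+$. The triangle inequality gives $|I|\ge p_0^2$. Also
$$p_1=p^2+\langle v\xi_I,\mathbf 1-v\xi_I\rangle\ge p(p-\sqrt\mu\,\varepsilon),$$
so $p_1\ge p_0^2$. Since $a\gamma<1$, (10) and (11) imply
$$(1-a\gamma)(Q_0-\mu)+p_0^2<2\omega\gamma\sqrt\mu\,(p_0+\sqrt\mu\,\varepsilon)\le p_0^2+\mu(\omega^2\gamma^2+2\omega\gamma\varepsilon).$$
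This contradicts (9). ∎

### 2) A single iteration

Let $R=L(k_0+k_1)+1$ and $z=D^{-1}x$. Suppose that $\|e\|\le\eta\sqrt\alpha\min_{i\in T}|z_i|$ with $0\le\eta<1/2$, and set $\xi_i=(1-\eta)\sqrt\alpha\,|z_i|$. Take any $\Lambda\le L\rho^2$ and any $\omega>1$ with $\omega\ge\sqrt\chi/(1-2\eta)$.

Let $k_0\le k<k_0+k_1$, $M=M_k\ne\emptyset$ and $|T\cup T^{k+1}|\le R$. We verify (a)–(c) for $M'=M_{k+1}$, $E=E_k$ and $E'=E_{k+1}$. By (C1), every $R$-sparse $w$ with $w_M=z_M$ satisfies
$$\|Aw+e\|\ge(1-\eta)\sqrt\alpha\,\|w\|.\tag{12}$$
The residual $r^k$ has the form $Aw+e$, which proves (a). This step needs only $|T\cup T^k|\le R$.

By (a), $\|e\|\le\frac{\eta}{1-\eta}\sqrt E$. Since $E=\sum_{i\in M}\theta_iz_i+\langle r^k,e\rangle$, the bounds (2) give
$$\frac{1-2\eta}{1-\eta}E\le\sum_{i\in M}|\theta_iz_i|\le\sqrt{\lambda\nu^2g}\,\Big(\|z_I\|+\frac{\|z_{M'}\|_1}{\rho\sqrt L}\Big).$$
This implies (b).

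For (c), suppose that the iteration is empty. Write $r^k-r^{k+1}=P^\perp_{T^k}Av$ with $v$ supported in $h^{k+1}$. By (C2) and (C3), $g\le\lambda\nu^2\|v\|^2$. For real $t$, the vector $r^k-t(r^k-r^{k+1})$ has squared norm $E'+(1-t)^2g$. It equals $Aw+e$ with $w$ supported in $T\cup T^{k+1}$, $w_M=z_M$ and $w_{h^{k+1}}=-tv_{h^{k+1}}$. Hence (12) gives
$$E'+(1-t)^2g\ge\|\xi_M\|^2+t^2g/\omega^2.$$
The choice $t=\omega^2/(\omega^2-1)$ proves (c).

### 3) Overall success

Take $\omega$ as in Theorem 4.2, $\eta=(1-\sqrt\chi/\omega)/2$, $\Lambda=L\rho^2$ and $\mu=K/k_1$. Then $\Lambda/\mu=\omega^2(1+\omega)^2$, so $a=2/(1+\omega)$ and $2\mu\le L$. Set
$$Q_0=\mu(1+b),\qquad b=\frac{\omega^2(\omega+1)}{\omega-1}+\omega+1.$$
Condition (8) reduces to $\omega+3\le(1+\omega)^2$, which holds as $\omega>1$. For (9), use $\gamma\le1-\varepsilon^2/2$ to get
$$(1-a\gamma)b\ge(1-a)b+\frac{ab\varepsilon^2}{2}\ge\omega^2+(\omega-1)+\frac{\omega^2\varepsilon^2}{\omega-1}\ge\omega^2+2\omega\varepsilon.$$

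Let $s_l$, $Q_l$ and $W_l$ be the values of $|M|$, $Q$ and $W$ after iteration $k_0+l$. (The symbol $Q_0$ alone continues to denote the fixed parameter.) We claim that for every $l\le k_1$ with $s_l\ge1$,
$$|T\cup T^{k_0+l}|\le R,\qquad W_l\le\mu(k_1-l).\tag{13}$$
This is clear for $l=0$. If it holds for $l$, then (a) and the Cauchy–Schwarz inequality give $Q\le s_l/2$ at that time. Therefore
$$W_l\ge\min\{s_l,\ s_l/2+Q_0\}>s_l/2.\tag{14}$$
If $j=k_1-l\ge1$, it follows that $s_l<2\mu j$, and so
$$|T\cup T^{k_0+l+1}|<L(k_0+k_1)-L(j-1)+2\mu j\le L(k_0+k_1)+2.$$
The left side is thus at most $R$. Part 2 and Lemma A.1 give $W_{l+1}\le W_l-\mu$, which completes the induction.

At $l=k_1$, (13) and (14) are incompatible. Hence $s_{k_1}=0$, which proves Theorem 4.2. The case $e=0$ is Theorem 4.1. ∎

## Appendix B. Proofs of Corollary 4.1 and Theorem 4.3

### 1) Corollary 4.1

Put $\delta=\delta_{LK+1}$ and $D=I$, so that $\rho=1$. By Lemma 3.2, the conditional RIP of type $(0,LK+1)$ holds with $\alpha=1-\delta$, $\nu=1$ and $\lambda=(1+\delta)/(1-\delta^2)$. Thus $\chi=(1-\delta)^{-2}$, and (3) with $k_1=K$ gives the second term of (5).

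The first term follows from the usual induction, as in [6]–[8]. Suppose that the first $k<K$ iterations are nonempty, that $M=M_k\ne\emptyset$, and that $J=h^{k+1}$ misses $T$. Then $|T\cup T^{k+1}|\le K+(L-1)k+L\le LK+1$. Write $r^k=\Phi w$ with $w$ supported in $T\cup T^k$. Since $\theta_{T^k}=0$ and $w_J=0$, Lemma 3.1 gives $\|\theta_M-w_M\|^2+\|\theta_J\|^2\le\delta^2\|w_M\|^2$. Hence
$$\|\theta_J\|^2\le\delta^2\|w_M\|^2-(\|w_M\|-\|\theta_M\|)^2\le\frac{\delta^2}{1-\delta^2}\|\theta_M\|^2.$$
Lemmas 4.1 and 3.2 give $\|\theta_J\|^2\ge(L/K)(1-\delta^2)\|\theta_M\|^2$. Also $\theta_M\ne0$, because $\langle\theta_M,x_M\rangle=E_k>0$. So $\delta/(1-\delta^2)\ge\sqrt{L/K}$, which says that $\delta$ is at least the first term of (5). Below that value, every iteration is nonempty until $T$ is exhausted. ∎

### 2) Theorem 4.3

Apply Lemma 4.2 with $D=I$, $F=(1,\dots,1)$, $q=L$ and $\zeta=1/L$. This gives $\rho=1$ and $\chi\le2.02\,(51/49)^2<9/4$.

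Use Appendix A with $k_0=1$, $k_1=K$, $\eta=0$, $\omega=3/2$, $\Lambda=100$ and $\mu=1$, so that $a=0.3$. Both $Q_0=5.75$ and $Q_0=6$ satisfy (8). Both satisfy (9), since its right side is at most $\omega^2(1-\varepsilon^2)+2\omega\varepsilon\le\omega^2+1=3.25$. The induction for (13) therefore applies to both values, and $s_K=0$.

Suppose that $K$ iterations do not suffice, so that $s_{K-1}\ge1$. By (14), $W_{K-1}\ge1$. Since $W_0\le K$ and each step lowers $W$ by at least one, $W_l=K-l$ for $0\le l<K$. This holds for both values of $Q_0$, which forces $Q\le5.75$ and $s_l=K-l$ at each of these times. So the first iteration is empty, and each of the next $K$ identifies exactly one true index.

Consider one of these $K$ iterations, which takes $i$ from the missing set $M$. By (a), $\|\xi_M\|_1^2\le12E$. By (b) and $g\le E$, we have $\sqrt E\le\frac32(\xi_i+\|\xi_M\|_1/10)$. Together these give $|x_i|\ge0.09\|x_M\|_1$. Replacing $x$ by $-x$ if necessary, assume $\sum_lx_l\ge0$. The first positive entry to be identified then satisfies $x_i\ge0.045\|x\|_1$.

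Applying (6) to differences of coordinate vectors gives $|\langle\phi_j,\phi_l\rangle-(1-\sigma)|\le\sigma\delta$ for $j\ne l$. Hence, for all $j$,
$$\Big|\langle\phi_j,y\rangle-(1-\sigma)\sum_lx_l-\sigma x_j\Big|\le0.02\,\sigma\|x\|_1.$$
Thus $\langle\phi_i,y\rangle>|\langle\phi_j,y\rangle|$ for every $j\notin T$. The first iteration identifies the $L$ largest absolute correlations, so it is not empty. This is a contradiction. ∎

## Appendix C. Proof of Theorem 5.1

In Appendices C and D we put $R=Lk$ and index the iterations by $l$. The numbers $C_0,C_1,c_0,c_1$ are absolute constants, fixed before $C$.

### 1) Properties of the matrix

Let $u=\mathbf 1/\sqrt m$, $f=\tau\sqrt m$ and $d_j=\|a_j\|$. Write $a_j=b_j+p_ju$ with $b_j\perp u$. The matrix $B=(b_j)$ is Gaussian on $u^\perp$ and independent of $(t,p)$. By Lemma 3.3 in dimension $m-1$ and a Gaussian tail bound, with probability $1-O(1/n)$,
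$$\delta_{3R}(B)\le\delta:=C_0\sqrt{R\log n/m}\le0.1,\qquad|p_j-\sqrt m\,t_j|\le1\ \text{ for all }j.\tag{15}$$
Here $C_0\ge1$. In particular, $|p_j|\le d_j\le|p_j|+2\le2f$.

By Chernoff's bound, with probability $1-O(1/n)$ we also have $t_{(j)}\ge\tau j/(2n)$ for all $j\ge n^{2/3}$. The rest of this appendix is deterministic. Changing the signs of columns does not affect the selections, so we assume $p_j\ge0$. Since $f\ge\sqrt m\ge4n^{1/3}$,
$$d_{(j)}\ge p_{(j)}\ge\frac{fj}{4n}\qquad(j\ge n^{2/3}).\tag{16}$$
Put $\varrho=N/(16n)$. By (16), at most $N/2$ indices have $d_j<2\varrho f$, and $\rho\ge\varrho$.

Let $k_0=\lceil8(n/L)^{2/3}\rceil$ and $q=Lk_0$. If $|S|\ge q$, then (16) gives
$$\|p_S\|^2\ge\frac q2\Big(\frac{fq}{8n}\Big)^2\ge4Lf^2.$$
Moreover, $\|Av\|^2=\|Bv\|^2+\langle p,v\rangle^2$. Lemma 4.2 therefore applies with $F=p^t$, $\zeta=1/L$, $\alpha=1/2$ and $\beta=3/2$. It gives the conditional RIP of type $(q,3R)$, with $\lambda\nu^2\le18$ and $\chi\le36$.

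Finally, put
$$\psi=\frac{\delta K}{\varrho^2R},\qquad\epsilon=2\delta+\frac{6\delta}{\varrho}\sqrt{\frac KR}.$$
The hypothesis on $N$ gives $\psi\le256C_0/C^2$. Also $\epsilon^2\le8\delta^2+72\delta\psi$. For large $C$, therefore, $\epsilon\le1/12$.

### 2) An empty iteration

Let iteration $l+1$ be empty, with $k_0\le l<k$ and $M=M_l\ne\emptyset$. Write $E=E_l$, $z=D^{-1}x$ and $r=r^l=Aw$, where $w$ is supported in $T\cup T^l$ and $w_M=z_M$. Put $r_u=\langle u,r\rangle$ and $\gamma=B^tr=B^tBw$, so that
$$\theta_j=\gamma_j+p_jr_u.$$
Replacing $x$ by $-x$ if necessary, assume $r_u\ge0$. Split $M$ into its preselected part $P$ and the remainder $U$. A subscript $+$ or $-$ selects the indices where $z_i$ has that sign. We show that
$$\|z_{U_+}\|\le\epsilon\sqrt E,\qquad\sum_{i\in P\cup U_+}|\theta_iz_i|\ge E/4.\tag{17}$$

We have $\|w\|^2\le E/(1-\delta)\le(1+2\delta)E$. By Lemma 3.1, $\|\gamma_M-z_M\|\le2\delta\sqrt E$, and fewer than $R$ indices outside $T\cup T^l$ have $|\gamma_j|>2\delta\sqrt{E/R}$. From $\theta_{T^l}=0$ we get $r_u\|p_{T^l}\|=\|\gamma_{T^l}\|\le2\sqrt E$. Hence $r_u\le2\sqrt{E/m}\le2\delta\sqrt{E/R}$.

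Since $N>6R$, some preselected $j$ has both $d_j\ge2\varrho f$ and $|\gamma_j|\le2\delta\sqrt{E/R}$. Comparing $i\in U$ with this index gives
$$|\theta_i|\le d_i\Big(r_u+\frac{|\gamma_j|}{d_j}\Big)\le p_ir_u+\Delta,\qquad\Delta=\frac{6\delta}{\varrho}\sqrt{\frac ER}.\tag{18}$$
In particular, $\gamma_i\le\Delta$ on $U$. So $\|z_{U_+}\|\le\sqrt K\Delta+2\delta\sqrt E=\epsilon\sqrt E$, which is the first part of (17).

Next, $E=\sum_M\theta_iz_i$ implies
$$r_u\sum_Mp_iz_i=E-\langle\gamma_M,z_M\rangle\ge-5\delta E.$$
It follows that
$$r_u\sum_{M_-}p_i|z_i|\le\sum_{M_+}(\theta_i-\gamma_i)z_i+5\delta E\le\sum_{M_+}|\theta_iz_i|+8\delta E,$$
where the last step uses $-\gamma_iz_i\le(z_i-\gamma_i)z_i$. Combining this with (18) and $\Delta\|z_M\|_1\le2\epsilon E$ gives
$$\sum_{U_-}|\theta_iz_i|\le\sum_{M_+}|\theta_iz_i|+6\epsilon E.$$
Since $M_+\subseteq P\cup U_+$, we obtain $E\le2\sum_{P\cup U_+}|\theta_iz_i|+E/2$. This completes (17).

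### 3) Counting the iterations

For $s>0$, define
$$V_s(l)=\min_{v\ge0}\Big\{E_lv^2+\sum_{i\in M_l}\big(s-v|z_i|/s\big)_+^2\Big\}.$$
This quantity is nonincreasing in $l$ and lies in $[0,s^2K]$. Let $I\subseteq M$ satisfy $\|z_I\|^2\le2s^2E$. The minimizer $v$ is positive and obeys
$$Ev=\sum_M|z_i|\big(1-v|z_i|/s^2\big)_+\ge\|z_I\|_1-2Ev.$$
Using this $v$ at time $l+1$, and writing $g=E_l-E_{l+1}$, we get
$$V_s(l)-V_s(l+1)\ge gv^2\ge\frac{g\|z_I\|_1^2}{9E^2}.\tag{19}$$

By (17), each empty iteration after the first $k_0$ is of one of two kinds.

- If $\sum_P|\theta_iz_i|\ge E/8$, apply (19) with $I=P$ and $s=1$. By Lemma 4.1 for preselected indices, $V_1$ drops by at least $c_1L$.
- If $\sum_{U_+}|\theta_iz_i|\ge E/8$, apply (19) with $I=U_+$ and $s=\epsilon$. By (2), $V_\epsilon$ drops by at least $c_1L\varrho^2$.

At most $K$ iterations are nonempty. So if $M_k\ne\emptyset$, then
$$k\le k_0+K+\frac{K}{c_1L}+\frac{\epsilon^2K}{c_1L\varrho^2}\le k_0+K+\frac{K}{c_1L}+\frac{\psi(8\delta+72\psi)}{c_1}\,k.$$
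For large $C$ the right side is less than $k$. Hence $T\subseteq T^k$. ∎

## Appendix D. Proof of Theorem 5.2

### 1) The signal and an auxiliary run

Keep the notation $u,f,B,p$ and the event (15), without changing any signs. Let $\eta=c_0(K^2/(mR\log n))^{1/4}$, with $c_0$ small. The hypotheses give
$$\eta^2R\log n\le c_0^2K,\qquad\eta^2mL\le c_0^2K^2,\qquad\eta^4mR\log n=c_0^4K^2.\tag{20}$$
They also make $K$, $\eta f$ and $\eta n/\max\{N,R\log n\}$ as large as we wish, by the choice of $C$.

With probability $1-O(1/n)$, the following three statements hold.

- At least $K$ indices have $t_j\in[\tau/8,\tau/6]$. Let $T$ consist of the first $K$ of them.
- At least $N$ indices have $t_j\ge0.9\tau$.
- The set $H=\{j:\eta\tau\le t_j\le2\eta\tau\}$ has at least $\eta n/2$ elements.

Condition on $(t,p)$ with these properties and the second part of (15). Take $z=\mathbf 1_T/\sqrt K$ and $x=Dz$. Then $y=su+y_\perp$, where $y_\perp=Bz$ and $s=\langle p,z\rangle\ge\sqrt Kf/10\ge5f$. On (15), $f/10\le d_i\le f/4$ for $i\in T$.

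Run m²OLS on $y$ using only the columns outside $T$, breaking ties by index. From now on, $T^l$, $h^l$ and $r^l$ refer to this auxiliary run. We show that at every step, $N$ columns outside $T$ have strictly larger absolute correlation than every column in $T$. Since relevant ties have probability zero, the actual run then coincides with the auxiliary one.

### 2) Three probabilistic estimates

For $S$ disjoint from $T$, let $v_S$ be the normalized component of $P_S^\perp y$ in $u^\perp$. If this component vanishes, take a fixed unit vector in $u^\perp$. The vector $v_S$ depends only on $y_\perp$ and $B_S$. Each of the following holds with probability $1-O(1/n)$.

**(P1)** For $1\le l<k$ and each sign, at least $N$ indices $j\in H\setminus T^l$ satisfy $\pm\langle b_j,v_{T^l}\rangle\ge1/(2\sqrt m)$.

For a fixed $S$ with $1\le|S|\le R$, the count is binomial with at least $\eta n/4$ trials and success probability above $0.3$. It falls below $N$ with probability at most $e^{-\eta n/110}$. There are at most $n^R$ such sets.

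**(P2)** $\sum_{l=1}^{k-1}\sum_{j\in h^{l+1}}m\langle b_j,v_{T^l}\rangle^2\le12R\log n$.

For a fixed sequence of disjoint sets $h^1,\dots,h^k$ outside $T$, reveal their columns in order. This shows that the sum is chi-squared with fewer than $R$ degrees of freedom. It exceeds the bound with probability at most $2^{R/2}n^{-3R}$. There are at most $n^R$ sequences.

**(P3)** $|\langle b_i-z_iy_\perp,v_{T^l}\rangle|\le\sqrt{6\log n/m}$ for $i\in T$ and $1\le l<k$.

Since $\|z\|=1$, the Gaussian vector $b_i-z_iy_\perp$ is independent of $y_\perp$ and of the columns outside $T$. It is therefore independent of the auxiliary run. Its covariance is at most $I/m$, and a union bound applies.

### 3) The first iteration

We have $\langle\phi_j,y\rangle=(p_js+\langle b_j,y_\perp\rangle)/d_j$. By (15), $|\langle b_j,y_\perp\rangle|\le1.1$ and
$$0.45/d_j^2\le1-|p_j|/d_j\le1.1/d_j^2.\tag{21}$$
Using $s\ge5f$, the absolute correlation is at least $s-2s/f^2$ if $t_j\ge0.9\tau$. It is at most $s-6s/f^2$ if $d_j\le f/4$. So every preselected index has $d_j>f/4$, and none lies in $T$. Moreover,
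$$f/5\le\|p_{T^1}\|\le2\sqrt Lf.$$

### 4) The later iterations

Fix $1\le l<k$ and put $S=T^l$. Write $r^l=Aw=r_uu+r_\perp$, where $w_T=z$ and $r_\perp=Bw\ne0$. Put
$$\gamma_j=\langle b_j,r_\perp\rangle,\qquad\Theta=\frac{\|r_\perp\|}{\eta\sqrt m}.$$
From $A_S^tr^l=0$ we get $|r_u|\le2\|r_\perp\|/\|p_S\|\le10\|r_\perp\|/f$. Also $s=r_u-\langle p_S,w_S\rangle$ and $\|w\|\le1.1\|r_\perp\|$. Hence
$$\sqrt Kf/10\le s\le2\|p_S\|\,\|r_\perp\|.\tag{22}$$

Take the $N$ indices given by (P1) for the sign of $r_u$. They have $p_j>0$ and $\eta f/2\le d_j\le3\eta f$. By (21), and because $f\ge\sqrt m$ and $\eta f$ is large, each of them satisfies
$$|\langle\phi_j,r^l\rangle|\ge|r_u|-\frac{1.1|r_u|}{d_j^2}+\frac{\|r_\perp\|}{2\sqrt m\,d_j}\ge|r_u|+\frac{\Theta}{12f}.\tag{23}$$
On the other hand, every column satisfies
$$|\langle\phi_j,r^l\rangle|\le|r_u|+|\gamma_j|/d_j.\tag{24}$$
So each index preselected in the auxiliary run has $|p_j|\le d_j\le12\eta f\sqrt m\,|\langle b_j,v_{T^l}\rangle|$. This holds for every $l$. Summing with (P2) gives
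$$\|p_S\|^2\le f^2\,(4L+1728\,\eta^2R\log n).$$
By (20), $\eta^2m\|p_S\|^2\le5c_0^2K^2f^2$ for small $c_0$. Together with (22), this yields $K^{-1/2}\le45c_0\Theta$.

Now let $i\in T$. Lemma 3.1 gives $|\langle y_\perp,r_\perp\rangle|=|\langle Bz,Bw\rangle|\le1+\delta\|w\|$. By (P3) and (20),
$$|\gamma_i|\le K^{-1/2}+C_1\|r_\perp\|\sqrt{\frac{R\log n}{Km}}\le(45+C_1)c_0\Theta.$$
Choose $c_0$ so that the right side is less than $\Theta/120$. Since $d_i\ge f/10$, (24) gives $|\langle\phi_i,r^l\rangle|<|r_u|+\Theta/(12f)$. By (23), $N$ columns outside $T$ have strictly larger absolute correlation, so $i$ is not preselected. ∎
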